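# One Clique Suffices: Generic Extendability of Local Atoms in Sparse Moment Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rank tests for exactness of a sparse moment relaxation inspect every clique, while the known extendability results for a single clique assume exactness. We prove that, for generic data, a single clique certifies exactness. For inequality-constrained problems on chains, rings and related covers, with a ball constraint on each clique, a dichotomy holds at every relaxation order: either the relaxation is exact with a unique rank-one solution, or every variable has positive variance at every optimal solution. On tree covers, under explicit degree conditions, the certificate extends to cliques with several atoms. For unconstrained objectives of degree $2\kappa\ge4$ we find the sharp threshold. One clique with at most $\kappa$ atoms generically certifies exactness, whereas $\kappa+1$ atoms, none of them extendable, occur on an open set of objectives. We also treat fixed box constraints and trajectory optimization.

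## 1 Introduction

The moment and sums-of-squares (SOS) hierarchy (Lasserre, 2001) bounds a polynomial optimization problem from below by semidefinite programs. Its correlatively sparse version (Waki et al., 2006; Lasserre, 2006) uses one small moment block for each clique of interacting variables, and scales to robot trajectory optimization (Kang et al., 2024). A computed solution may look atomic on some cliques and not on others. Sun (2026) asked when the atoms of such a clique are pieces of a global minimizer.

**Problem statement.** Let $\mathcal C$ be a cover of $[n]$ by cliques, and consider

$$f^\star=\inf_{x\in K}f(x),\qquad f\in\sum_{\Gamma\in\mathcal C}\mathbb R[x_\Gamma],\qquad K=\{x:x_\Gamma\in K_\Gamma\text{ for all }\Gamma\in\mathcal C\},\tag{1}$$

where $K_\Gamma$ is described by polynomial constraints in $x_\Gamma$. The sparse relaxation of order $\kappa$ has a value $\rho\le f^\star$. Following Sun, we call it *value exact* if $\rho=f^\star$. An atom on a clique $\Delta$ is *globally extendable* if it equals $x^\star_\Delta$ for some global minimizer $x^\star$.

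**Extraction methods.** Lasserre (2006, Theorem 3.7) certifies exactness when all clique blocks are flat and all overlap blocks have rank one. Under the running intersection property (RIP), Nie et al. (2026) and Fantuzzi and Fuentes (2025) allow flat overlaps of higher rank, but still need flatness on every clique. Sun (2026, Theorems 7 and 10) works with one clique, assuming value exactness and a maximum-rank condition over the optimal face. Examples in that paper show that neither assumption can be removed for all data. Yet value exactness is what a rank test is supposed to establish.

> *Can one clique block of one optimal solution certify value exactness, and with it the extendability of its atoms?*

**Contributions.** We show that it can, outside a proper algebraic subset of the data.

(I) **One vanishing variance certifies exactness.** Consider generic inequality-constrained problems with a ball constraint on each clique, on a connected cover whose overlaps are equal or disjoint. If one variable has zero variance at one optimal solution, then the relaxation is value exact and its only solution is the evaluation at the global minimizer (Theorem 6). This holds at every order and does not need RIP. On banded covers, one rank-one clique suffices. Equalities are allowed when the SOS bound is attained.

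(II) **A sharp threshold for the number of atoms.** On tree covers, one clique with at most $r$ atoms gives the same conclusion under explicit degree conditions (Theorem 8). For unconstrained objectives of degree $2\kappa$ one may take $r=\kappa$, and for $\kappa\ge2$ the statement fails on an open set when $r=\kappa+1$ (Example 2). A condition on the cover is necessary even for rank one and even under RIP (Example 3).

(III) **Structured constraints.** For fixed box constraints, perturbing the quadratic part of the objective is enough, and rank one can stop spreading only at active bounds (Corollary 7). For trajectory problems we treat generic dynamics without SOS attainment (Theorem 10), and unperturbed dynamics with additive controls (Corollary 11).

These results do not say that a generic relaxation is exact. Inexact instances fill open sets. The results say that inexactness is generically visible in every clique.

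**Paper organization.** We set up relaxations and generic data in §2 and illustrate the mechanism in §3. The main theorems are in §4, the examples showing their limits in §5, and trajectory problems in §6. Appendix A discusses related work.

**Notation.** We write $\mathbb R[x_J]_d$ for the polynomials of degree at most $d$ in $x_J$, and $V_d=\sum_{\Gamma}\mathbb R[x_\Gamma]_d$. The coordinate projection is $\pi_J$, the $i$th unit vector is $\mathbf e_i$, and $\partial_v=\sum_iv_i\partial_i$.

## 2 Moment relaxations and generic data

### 2.1 Sparse relaxations and their certificates

Each constraint, $c\ge0$ or $c=0$, is assigned to one clique. A constraint imposed on two cliques counts as two constraints. Let $C_\Gamma$ be the set assigned to $\Gamma$. Each $c$ has a prescribed degree bound $e_c\ge1$, and $d_c=\lceil e_c/2\rceil$. Fix $\kappa\ge1$ with $f\in V_{2\kappa}$ and $\kappa\ge d_c$ for all $c$.

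The relaxation minimizes $L(f)$ over linear functionals $L$ on $V_{2\kappa}$ such that $L(1)=1$ and, for all $\Gamma$, $u\in\mathbb R[x_\Gamma]$ and $c\in C_\Gamma$,

$$\begin{aligned}
L(u^2)&\ge0&&\text{if }\deg u\le\kappa,\\
L(cu^2)&\ge0&&\text{if }c\text{ is an inequality and }\deg u\le\kappa-d_c,\\
L(cu)&=0&&\text{if }c\text{ is an equality and }\deg u\le2\kappa-e_c.
\end{aligned}\tag{2}$$

The *block* $M^\Gamma(L)$ is the form $(u,u')\mapsto L(uu')$ on $\mathbb R[x_\Gamma]_\kappa$. It *has $r$ atoms* if $L$ agrees on $\mathbb R[x_\Gamma]_{2\kappa}$ with a probability measure on $r$ points. The points are not assumed to be feasible. We put

$$m_i=L(x_i),\qquad \operatorname{Var}_L(x_i)=L\big((x_i-m_i)^2\big),\qquad D=D(L)=\{i:\operatorname{Var}_L(x_i)=0\}.$$

We use two standard hypotheses.

**(A) Attainment.** There is a *certificate*

$$f-\rho=\sum_\Gamma F_\Gamma,\qquad F_\Gamma=\sigma_\Gamma+\sum_{c\in C_\Gamma}\sigma_c\,c,\tag{3}$$

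where the multipliers of $F_\Gamma$ lie in $\mathbb R[x_\Gamma]$. Here $\sigma_\Gamma$ is SOS of degree at most $2\kappa$. For an inequality, $\sigma_c$ is SOS of degree at most $2\kappa-2d_c$. For an equality, $\deg\sigma_c\le2\kappa-e_c$.

**(B) Boundedness.** On each clique, some nonnegative combination of the inequalities with $e_c\le2$ has a negative definite quadratic part.

Ball constraints and box constraints $1-x_i^2\ge0$ both give (B), and (B) survives small perturbations. If there are no equalities and some point satisfies all inequalities strictly, then (2) is strictly feasible. In that case (A) holds by conic duality whenever $\rho$ is finite.

**Definition 1 (Rank-one exactness).** The relaxation is *rank-one exact* if $\rho=f^\star$, problem (1) has a unique minimizer $x^\star$, and evaluation at $x^\star$ is the only optimal solution of (2).

### 2.2 Generic data

Fix the cover, $\kappa$, the degree bounds, a polynomial $f^0\in V_{2\kappa}$, and an integer $d$ with $2\le d\le2\kappa$. The objective ranges over $f^0+V_d$. Each constraint $c\in C_\Gamma$ is either *fixed* or *free*, and a free constraint ranges over $\mathbb R[x_\Gamma]_{e_c}$. The instances $\theta$ form an affine space $\Theta$. For $q\in V_d$, the instance $\theta+q$ has objective $f+q$ and the same constraints.

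A statement holds for *generic* $\theta$ if it holds outside a proper algebraic subset of $\Theta$. If all constraints are free inequalities, a generic instance with $K\ne\varnothing$ is strictly feasible. Indeed, on each line obtained by adding a common constant to the constraints, at most one instance is feasible but not strictly feasible. Thus (A) is generically automatic for feasible problems of this kind.

We use the following facts of semialgebraic geometry (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic. This includes all exceptional sets below.
- A semialgebraic set with empty interior lies in a proper algebraic subset.
- If every point of an open semialgebraic set has a witness to a semialgebraic condition, then witnesses can be chosen smoothly on some smaller open ball.
- Injective semialgebraic maps preserve dimension. A semialgebraic set that maps semialgebraically onto a set of dimension $a$, with all fibers of dimension at least $b$, has dimension at least $a+b$.

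### 2.3 Kernels of moment blocks

The next two lemmas are versions of the familiar ideal property of moment kernels (Lasserre et al., 2008).

**Lemma 1.** *Assume (B). Let $L$ be feasible, $u\in\ker M^\Gamma(L)$ and $P\in\mathbb R[x_\Gamma]$. Then $uP\in\ker M^\Gamma(L)$ if $\deg(uP)\le\kappa$, and $L(uP)=0$ if $\deg(uP)\le2\kappa$.*

*Proof.* Write the combination in (B) as $\ell-Q$, with $\ell$ affine and $Q$ a positive definite quadratic form. If $\deg u<\kappa$, then $L(u\cdot\ell u)=0$, so $L(Qu^2)\le0$. Hence $x_iu$ lies in the kernel for all $i\in\Gamma$. Induction gives the first claim. For the second, split each monomial of $P$ into factors of degrees at most $\kappa-\deg u$ and $\kappa$. ∎

Taking $u=x_i-m_i$ for $i\in D\cap\Gamma$ gives, under (B), the substitution rule

$$L(P)=L\big(P|_{x_D=m_D}\big)\qquad(P\in V_{2\kappa}).\tag{4}$$

A finite set $A$ *admits interpolation in degree $k$* if there are polynomials $\varphi_a$ of degree at most $k$, one for each $a\in A$, equal to $1$ at $a$ and to $0$ on the rest of $A$. Any $r$ points admit interpolation in degree $r-1$. Sums $\sum_a\varphi_a^2\ell_a$ with $\ell_a$ affine then realize arbitrary values and gradients on $A$.

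**Lemma 2.** *Let $S\subseteq\Gamma$, and let $A\subset\mathbb R^S$ admit interpolation in degree $\kappa-1$. Let $L$ be a functional such that $\ker M^\Gamma(L)$ contains every element of $\mathbb R[x_S]_\kappa$ vanishing on $A$. Then $L(Pu)=0$ whenever $P\in\mathbb R[x_S]$ vanishes on $A$, $u\in\mathbb R[x_\Gamma]_\kappa$, and $\deg(Pu)\le2\kappa$.*

*Proof.* This is clear if $\deg P\le\kappa$. Otherwise write each monomial of top degree in $P$ as $x^\beta x^\gamma$ with $|\beta|=\kappa$, and replace $x^\beta$ by its interpolant on $A$. Since $\deg(x^\gamma u)\le\kappa$, this preserves $L(Pu)$. It also preserves the values of $P$ on $A$ and lowers $\deg P$, so induction applies. ∎

## 3 A motivating example

**Example 1.** Sun (2026, Example 2) minimizes

$$f=(x_1x_2)^2+x_2^2+(x_2-x_3)^2+(x_3x_4)^2$$

on $[-1,1]^4$, with cliques $\{1,2\},\{2,3\},\{3,4\}$. If $X,Y$ are independent and uniform on $[-1,1]$, the law of $(X,0,0,Y)$ gives an optimal solution $L$. Only its middle block has rank one.

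Add $t\,x_1x_2$ to the objective, with $t\ne0$. The cost of $L$ remains zero. However, the sheared law of $(X,\varepsilon X,0,Y)$ costs $t\varepsilon/3+O(\varepsilon^2)$, so $L$ is no longer optimal.

The shear creates a covariance of order $\varepsilon$ inside the first clique, while the moments shared with the second clique change only at order $\varepsilon^2$. This suggests that a constant variable cannot generically sit next to a fluctuating one.

There are three obstacles to a general proof. The functional $L$ need not come from a measure, the shear may violate active constraints, and a different partially flat solution could replace $L$ after the perturbation. Lemma 3 removes the first obstacle and Lemma 4 the other two.

## 4 Generic conditions for global extendability

### 4.1 Two variational lemmas

An affine vector field does not raise degrees, so it can be applied to a certificate without leaving the domain of $L$.

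**Lemma 3 (Affine variations).** *Let $L$ be optimal and let (3) be a certificate. For every clique $\Gamma$, every $\zeta\in\mathbb R[x_\Gamma]_1$ and every $v\in\mathbb R^n$,*

$$L(\zeta\,\partial_vF_\Gamma)=\sum_{c\in C_\Gamma}L(\sigma_c\,\zeta\,\partial_vc).$$

*Proof.* Applying $L$ to (3) gives a sum of nonnegative terms equal to zero. Hence

$$L(\sigma_\Gamma)=0,\qquad L(\sigma_cc)=0.\tag{5}$$

For an inequality, write $\sigma_c=\sum_ku_k^2$. By (5), each $u_k$ lies in the kernel of the positive semidefinite form $L(c\,uu')$ on $\mathbb R[x_\Gamma]_{\kappa-d_c}$. The polynomial $\zeta\partial_vu_k$ belongs to that space, so

$$L(c\,\zeta\partial_v\sigma_c)=2\sum_kL(c\,u_k\,\zeta\partial_vu_k)=0.$$

In the same way, $L(\zeta\partial_v\sigma_\Gamma)=0$. For an equality, $L(c\,\zeta\partial_v\sigma_c)=0$ by (2). The product rule gives the identity. ∎

We now regard $\rho$ as a function on $\Theta$, and write $\rho_q$ for its derivative in an objective direction $q\in V_d$.

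**Lemma 4 (Persistence of optimal solutions).** *Let $E\subseteq\Theta$ be semialgebraic with nonempty interior, and suppose every instance in $E$ has an optimal solution. Then $E$ contains an open ball $U$ on which $\rho$ is smooth and the following hold.*

(i) *$\rho_q(\theta)=L(q)$ for all $\theta\in U$, all $q\in V_d$, and every $L$ optimal at $\theta$.*

(ii) *Let $\theta\in U$ be a critical point of $\rho_q$, and let $L$ be optimal at $\theta$. For all small $|t|$, we have $\nabla\rho(\theta+tq)=\nabla\rho(\theta)$, and $L$ is optimal at $\theta+tq$.*

(iii) *Suppose also that (A) holds on $E$. In the situation of (ii), with $t\neq0$, there are certificates $(\sigma)$ at $\theta$ and $(\sigma')$ at $\theta+tq$ such that*

$$L\big((\sigma_c'-\sigma_c)w\big)=0\quad\text{for every free }c\in C_\Gamma\text{ and }w\in\mathbb R[x_\Gamma]_{e_c}.\tag{6}$$

*The polynomials $R_\Gamma=(F'_\Gamma-F_\Gamma)/t$ satisfy*

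$$q-L(q)=\sum_\Gamma R_\Gamma.\tag{7}$$

*Proof.* Choose $U$ so that $\rho$ is smooth and its Hessian has constant rank. Under (A), also choose certificates continuously on $U$.

(i) We have $\rho(\theta+tq)\le\rho(\theta)+tL(q)$ for both signs of $t$, with equality at $t=0$.

(ii) We use the argument of Hartman and Nirenberg (1959). By the constant rank theorem, $\nabla\rho$ maps a neighborhood of $\theta$ onto a submanifold $Z$, and its fiber through $\theta$ is a connected submanifold. At each point $\theta'$ of the fiber, symmetry of the Hessian shows that the tangent space is

$$\ker\nabla^2\rho(\theta')=\big(\operatorname{range}\nabla^2\rho(\theta')\big)^\perp=\big(T_{\nabla\rho(\theta)}Z\big)^\perp.$$

This does not depend on $\theta'$. The fiber is therefore an open subset of $\theta+\ker\nabla^2\rho(\theta)$. Criticality of $\rho_q$ says that $q$ belongs to this kernel, so $\nabla\rho(\theta+tq)=\nabla\rho(\theta)$ for small $|t|$. Integrating and using (i) gives $\rho(\theta+tq)=L(f+tq)$. Since the constraints have not changed, $L$ is optimal at $\theta+tq$.

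(iii) Let $\theta_\varepsilon$ be obtained from $\theta$ by replacing $c$ with $c+\varepsilon w$. Apply $L$ to the certificate at $\theta_\varepsilon$. Feasibility of $L$ at $\theta$ gives

$$\rho(\theta_\varepsilon)\le\rho(\theta)-\varepsilon L\big(\sigma_c(\theta_\varepsilon)w\big).$$

So the derivative of $\rho$ at $\theta$ in this direction is $-L(\sigma_cw)$. By (ii), the same argument applies at $\theta+tq$ with the same $L$, and the two derivatives agree. This proves (6). Subtracting the two certificates gives (7). ∎

Part (i) shows that, generically, all optimal solutions agree on $V_d$. Suppose that one of them is a point evaluation. Its point lies in $K$ and has value $\rho$, so the relaxation is value exact. Every optimal solution then has the same means and zero variances, and so equals this evaluation if (B) holds or $d=2\kappa$. We record the consequence:

$$\text{generically, if (B) holds or }d=2\kappa,\text{ an optimal point evaluation implies rank-one exactness.}\tag{8}$$

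### 4.2 Extendability from one vanishing variance

**Proposition 5 (Propagation).** *For generic $\theta$ satisfying (A) and (B), the following holds for every optimal $L$. Let $\mathcal A$ be a nonempty set of cliques that all contain $i$ and $j$. Suppose that $i\in D$ and that some $v\in\mathbb R^n$ with $v_i\ne0$ satisfies:*

(a) *if $\Gamma\in\mathcal A$, $\Gamma'\notin\mathcal A$ and $v_{\Gamma\cap\Gamma'}\ne0$, then $\Gamma\cap\Gamma'\subseteq D$;*

(b) *for each fixed constraint $c$ of a clique in $\mathcal A$, either $(\partial_vc)|_{x_D=m_D}$ is the zero polynomial, or $c$ is an inequality and $c|_{x_D=m_D}$ is a positive constant.*

*Then $j\in D$.*

*Proof.* There are finitely many triples $(\mathcal A,i,j)$. Fix one, and suppose that the set $E$ of instances admitting a counterexample $(L,v)$ has nonempty interior. Take $U$ from Lemma 4. Fix $\theta\in U$ and a counterexample $(L,v)$ there, and put

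$$\zeta=x_j-m_j,\qquad q=(x_i-m_i)\,\zeta.$$

Every $\theta'\in U$ has an optimal $L'$ with $\operatorname{Var}_{L'}(x_i)=0$, and hence with $L'(x_ix_j)=L'(x_i)L'(x_j)$. By Lemma 4(i),

$$\rho_q=(\rho_{x_i}-m_i)(\rho_{x_j}-m_j)\quad\text{on }U.\tag{9}$$

Both factors vanish at $\theta$, so $\theta$ is a critical point of $\rho_q$. Lemma 4(iii) gives $q=\sum_\Gamma R_\Gamma$.

Let $\Gamma\in\mathcal A$. Since $L$ is optimal for both instances, Lemma 3 applies to both certificates:

$$t\,L(\zeta\partial_vR_\Gamma)=\sum_{c\in C_\Gamma}L\big((\sigma'_c-\sigma_c)\,\zeta\partial_vc\big).$$

The term of a free constraint vanishes by (6). The term of a fixed constraint of the first kind in (b) vanishes by (4). For one of the second kind, (4) and (5) give $L(\sigma_c)=L(\sigma'_c)=0$. Both multipliers are then sums of squares of elements of $\ker M^\Gamma(L)$, and the term vanishes by Lemma 1. Thus $L(\zeta\partial_vR_\Gamma)=0$.

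Now consider

$$P=q-\sum_{\Gamma\in\mathcal A}R_\Gamma=\sum_{\Gamma'\notin\mathcal A}R_{\Gamma'}.$$

Each monomial of $P$ is supported in some $\Gamma\cap\Gamma'$ with $\Gamma\in\mathcal A$ and $\Gamma'\notin\mathcal A$. By (a), its derivative along $v$ involves only variables in $D\cap\Gamma$. Since $L(\zeta)=0$, rule (4) gives $L(\zeta\partial_vP)=0$. Altogether,

$$0=L(\zeta\partial_vq)=v_iL(\zeta^2)+v_jL(q)=v_i\operatorname{Var}_L(x_j).$$

This contradicts $j\notin D$. ∎

**Definition 2 (Covers).** The *overlap graph* joins two distinct cliques when they intersect.

- A cover is *simple* if this graph is connected and any two overlaps are equal or disjoint.
- A cover is a *tree cover* if this graph is a tree. Each variable then lies in at most two cliques.
- A clique $\Delta$ *forces* $\Gamma$ if some $i\in\Delta\cap\Gamma$ satisfies $\Gamma\cap\Gamma'\subseteq\Delta$ for all cliques $\Gamma'\ne\Gamma$ containing $i$. We call $\Delta$ a *forcing clique* if every clique can be reached from it by such steps.

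Simple covers include tree covers, trajectory chains, rings, and the cover of any connected graph by its edges. In a simple cover, every clique is forcing. The same holds for a banded cover $\Delta_k=\{k,\dots,k+w\}$, where $\Delta_k$ forces $\Delta_{k+1}$ through $i=k+1$, and symmetrically in the other direction.

**Theorem 6 (One-clique certificate).** *Let all constraints be free. For generic $\theta$ satisfying (A) and (B), the relaxation is rank-one exact as soon as some optimal solution $L$ satisfies one of the following:*

(i) *the cover is simple and $\operatorname{Var}_L(x_i)=0$ for one variable $x_i$;*

(ii) *the block of one forcing clique has rank one.*

*Proof.* Condition (b) of Proposition 5 is vacuous.

(ii) A rank-one block on $\Delta$ gives $\Delta\subseteq D$. Suppose that $\Delta$ forces $\Gamma$ through $i$. Proposition 5 with $\mathcal A=\{\Gamma\}$ and $v=\mathbf e_i$ gives $\Gamma\subseteq D$. Repeating this yields $D=[n]$. By (4), $L$ is a point evaluation, and (8) applies.

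(i) Let $\Delta$ contain $i$, and take $v=\mathbf e_i$. If no other clique contains $i$, the choice $\mathcal A=\{\Delta\}$ gives $\Delta\subseteq D$. Otherwise, any two cliques containing $i$ meet in the same overlap $S$. Taking for $\mathcal A$ all these cliques gives $S\subseteq D$. Then $\mathcal A=\{\Delta\}$ gives $\Delta\subseteq D$. Since $\Delta$ is forcing, we conclude as in (ii). ∎

In this setting, value exactness and the maximum-rank condition in Sun's rank-one certificates are consequences of the observed rank. Proposition 5 also applies when no constraint is perturbed.

**Corollary 7 (Box constraints).** *Let the cover be simple, and let the only constraints be the fixed inequalities $1-x_i^2\ge0$, imposed on every clique containing $i$. For any $f^0$ and generic $f\in f^0+V_2$, every optimal $L$ has the following property. If $\operatorname{Var}_L(x_i)=0$ and $|m_i|<1$, then every clique containing $i$ has a rank-one block.*

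*Proof.* Both (A) and (B) hold. For $v=\mathbf e_i$, the constraint on $x_i$ is of the second kind in (b), and all others are of the first kind. The argument for Theorem 6(i) gives $\Delta\subseteq D$ for each $\Delta\ni i$. Now use (4). ∎

So a rank-one clique can be adjacent to a clique of higher rank only if all their shared variables equal $\pm1$.

### 4.3 Extendability from a clique with several atoms

**Theorem 8 (Few-atom certificate).** *Consider a tree cover with all constraints free, and let $1\le r\le d/2$. The following holds for generic $\theta$. Assume that:*

- *(A) holds, and either (B) holds or $d=2\kappa$;*
- *every constraint $c\in C_\Gamma$ has $d_c\le\kappa-r+1$, and either $e_c\ge r-1$ or $c>0$ on $K_\Gamma$.*

*If one block of one optimal solution has at most $r$ atoms, then the relaxation is rank-one exact. Under (B), it suffices that the block have rank at most $r$.*

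Without constraints and with $d=2\kappa$, one may take $r=\kappa$. The same choice is allowed with quadratic constraints when $\kappa\le3$.

*Proof.* Note that $r\le\kappa$. Suppose that (B) holds and a block has rank at most $r$. Its restrictions to degrees $k-1$ and $k$ then have equal rank for some $k\le\kappa$. By Lemma 1, the rank stays constant up to degree $\kappa$. The flat extension theorem states that a positive semidefinite moment matrix of order $\kappa$ whose rank equals that of its order $\kappa-1$ submatrix is represented by that many atoms (Curto and Fialkow, 2005). The last assertion therefore follows from the first.

If a block has at most $r$ atoms, each atom $b$ is locally feasible. Indeed, $\deg\varphi_b\le r-1\le\kappa-d_c$, and $L(c\varphi_b^2)$ is a positive multiple of $c(b)$.

Fix adjacent cliques $\Delta,\Gamma$ with overlap $S$. We claim that, generically, an optimal solution with at most $r$ atoms on $\Delta$ has at most $r$ atoms on $\Gamma$. Suppose that the instances admitting a counterexample form a set with nonempty interior, and take $U$ from Lemma 4.

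*Step 1: a candidate measure on $\Gamma$.* Write $x_\Gamma=(x_S,z)$. Choose a counterexample $L_\theta$ for each $\theta\in U$. Its marginal on $S$ has a support $A$ of at most $r$ points, with weights $\lambda_a$. Define

$$\hat a=\big(a,\ L_\theta(z\varphi_a)/\lambda_a\big),\qquad \Lambda_\theta(P)=\sum_{a\in A}\lambda_aP(\hat a).$$

After shrinking $U$, we may make these choices so that $|A|$ is constant and the weights and points depend smoothly on $\theta$.

Let $W_k$ consist of the elements of $\mathbb R[x_\Gamma]_{2\kappa}$ of degree at most $k$ in $z$. Lemma 2 applies to $A$ and gives $L_\theta=\Lambda_\theta$ on $W_1$. We will extend this equality to all of $\mathbb R[x_\Gamma]_{2\kappa}$.

*Step 2: an identity that raises the degree in $z$.* Assume that $L_{\theta'}=\Lambda_{\theta'}$ on $W_k$ for all $\theta'\in U$. Fix $\theta\in U$ and $i\in S$, and drop the subscript $\theta$. Let $q\in W_k$ have degree at most $d$ and vanish, together with its gradient, at every $\hat a$. We show that

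$$L(z_j\partial_iq)=0=\Lambda(z_j\partial_iq)\quad\text{for every }j.\tag{10}$$

The second equality is clear. Since $\rho_q(\theta')=\Lambda_{\theta'}(q)$, the double vanishing makes $\theta$ a critical point of $\rho_q$. Apply Lemma 4(iii). Only $\Gamma$ and $\Delta$ contain $i$, so (7) gives

$$\partial_iq=\partial_iR_\Gamma+\partial_iR_\Delta.\tag{11}$$

Lemma 3 and (6) give $L(z_j\partial_iR_\Gamma)=0$.

Let $b$ be an atom on $\Delta$. By (5) and local feasibility, $\sigma_\Delta(b)=0$ and $\sigma_c(b)c(b)=0$ for all $c\in C_\Delta$. An SOS has zero gradient wherever it vanishes. Hence

$$\nabla F_\Delta(b)=\sum_{c\in C_\Delta}\sigma_c(b)\nabla c(b),$$

and likewise for $F'_\Delta$. Moreover $\sigma'_c(b)=\sigma_c(b)$. This follows from (6) with $w=\varphi_b$ if $e_c\ge r-1$, and both values are zero if $c(b)>0$. Thus $\nabla R_\Delta(b)=0$.

By (11), $\partial_iR_\Delta$ lies in $\mathbb R[x_\Gamma]\cap\mathbb R[x_\Delta]=\mathbb R[x_S]$. It vanishes on $A$ and has degree at most $2\kappa-1$. Lemma 2 gives $L(z_j\partial_iR_\Delta)=0$, which proves (10).

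*Step 3: equality on $W_2$.* Fix $P\in\mathbb R[x_S]_{2\kappa-2}$ and a variable $z_l$. Choose $\omega,\psi\in\mathbb R[x_S]_{2r-1}$ vanishing on $A$, with

$$\nabla\omega(a)=P(a)\,\mathbf e_i,\qquad\nabla\psi(a)=z_l(\hat a)P(a)\,\mathbf e_i\qquad(a\in A).$$

Then $q=\omega z_l-\psi\in W_1$ has degree at most $2r\le d$ and vanishes doubly at every $\hat a$. Since $z_j\partial_i\psi\in W_1$, identity (10) gives $(L-\Lambda)(z_jz_l\partial_i\omega)=0$.

The polynomial $\partial_i\omega-P$ vanishes on $A$. If $\kappa=1$ it is zero, and if $\kappa\ge2$ Lemma 2 applies to it with $u=z_jz_l$. In both cases $(L-\Lambda)(z_jz_lP)=0$. Thus $L=\Lambda$ on $W_2$, at every point of $U$.

*Step 4: equality in all degrees.* First let $d=2\kappa$, and assume equality on $W_k$ throughout $U$, with $2\le k<2\kappa$. Let $|\alpha|=k$ and $P\in\mathbb R[x_S]_{2\kappa-k-1}$. Choose $\tilde P\in\mathbb R[x_S]_{2\kappa-k}$ with $\partial_i\tilde P=P$. Choose

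$$H=\sum_a\varphi_a(x_S)^2\ell_a(x_\Gamma)\in W_1,$$

with $\ell_a$ affine, having the same values and gradients as $\tilde Pz^\alpha$ at the points $\hat a$. Apply (10) to $q=\tilde Pz^\alpha-H$. Since $z_j\partial_iH\in W_2$, we get $(L-\Lambda)(Pz^\alpha z_j)=0$. This is equality on $W_{k+1}$, and induction finishes this case.

Now assume (B) instead. Write $u\equiv u'$ if $u-u'$ lies in $\ker M^\Gamma(L)$ and vanishes at every $\hat a$. Each $u\in W_1$ of degree at most $\kappa$ satisfies $u\equiv\sum_au(\hat a)\varphi_a$, because the square of the difference lies in $W_2$. Suppose that a monomial $u$ of degree less than $\kappa$ satisfies $u\equiv u'\in\mathbb R[x_S]_{r-1}$. Lemma 1 gives $x_lu\equiv x_lu'$ for $l\in\Gamma$, and $x_lu'\in W_1$ has degree at most $\kappa$. By induction, every monomial of degree at most $\kappa$ is congruent to an element of $\mathbb R[x_S]_{r-1}$. Applying $L$ and $\Lambda$ to products of two such monomials gives $L=\Lambda$.

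In either case the block on $\Gamma$ has at most $r$ atoms. This contradiction proves the claim.

*Step 5: gluing.* By connectedness, every block has at most $r$ atoms, all locally feasible. The two marginals on an overlap involve at most $2\kappa$ points in total and have the same moments through degree $2\kappa$. By interpolation they coincide. Probability measures with consistent marginals on a tree cover are the marginals of one measure (Lasserre, 2006, Lemma 6.4). We obtain a probability measure $\mu$ on $K$ with $\int f\,d\mu=\rho$. Since $f\ge\rho$ on $K$, some point of $K$ has value $\rho$, and (8) applies. ∎

## 5 Examples for the sharpness of the conditions

A counterexample to a generic statement must persist on an open set of data. We construct such sets by counting dimensions. In this section there are no constraints and $d=2\kappa$.

Let $L$ be a feasible functional whose block on each clique $\Gamma$ has a set of atoms $A_\Gamma$ admitting interpolation in degree $\kappa-1$. Its kernel $I_\Gamma$ consists of the elements of $\mathbb R[x_\Gamma]_\kappa$ vanishing on $A_\Gamma$. We need three observations.

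- The space $I_\Gamma$ contains $1-\sum_a\varphi_a$ and all $(x_i-a_i)\varphi_a$. Its common zero set is therefore $A_\Gamma$.
- It contains each monomial of degree $\kappa$ minus its interpolant. The sum of the squares of a basis is therefore coercive in $x_\Gamma$.
- By Lemma 2, every positive semidefinite moment matrix whose kernel contains $I_\Gamma$ is a nonnegative combination of the evaluations on $A_\Gamma$. The block is therefore simplicially regular in the sense of Sun (2026), as well as flat.

Write $I_\Gamma^2$ for the span of products of two elements of $I_\Gamma$, and put $N(L)=\mathbb R+\sum_\Gamma I_\Gamma^2\subseteq V_{2\kappa}$.

**Lemma 9.** *Let $\mathcal M$ be a nonempty semialgebraic set of such functionals, and fix a clique $\Delta$. Suppose that every $L\in\mathcal M$ satisfies:*

(a) *$L$ is the only normalized functional that is, on each clique, a linear combination of evaluations on $A_\Gamma$;*

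(b) *$\operatorname{codim}N(L)\le\dim\mathcal M$;*

(c) *some sum $f^\circ$ of squares of elements of the spaces $I_\Gamma$ has a real zero $x^\circ$ and satisfies $f^\circ\ge\gamma>0$ on $\{x:x_\Delta\in A_\Delta\}$.*

*Then, for a nonempty open set of objectives, the relaxation has a unique optimal solution, this solution lies in $\mathcal M$, $\rho<f^\star$, and no atom on $\Delta$ is globally extendable.*

*Proof.* Fix $L\in\mathcal M$. Consider the objectives $f=\beta+f^\circ+\sum_\Gamma\sigma_\Gamma$, where $\beta\in\mathbb R$, each $\sigma_\Gamma$ has a positive definite Gram matrix in a basis of $I_\Gamma$, and $\sum_\Gamma\sigma_\Gamma(x^\circ)<\gamma$. They form a nonempty open subset of $N(L)$.

For such an $f$, we have $\rho=\beta=L(f)$. Every optimal solution has the spaces $I_\Gamma$ in its kernels, so it equals $L$ by Lemma 2 and (a). By (c), the point $x^\circ$ has a smaller value than any point extending an atom on $\Delta$. Since $f$ is coercive, it has a minimizer. If $\rho=f^\star$, the evaluation at that minimizer would equal $L$, and an atom would extend. Hence $\rho<f^\star$.

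The pairs $(L,f)$ with $f$ coercive and with the stated properties form a semialgebraic set. By (b), its dimension is at least $\dim V_{2\kappa}$. Its projection to $f$ is injective, so the image has nonempty interior. ∎

The first example shows that the number of atoms in Theorem 8 cannot be increased beyond $\kappa$.

**Example 2 ($\kappa+1$ atoms).** Let $\kappa\ge2$, $\Delta_1=\{x,s\}$ and $\Delta_2=\{s,z\}$. For a nonempty open set of objectives of degree $2\kappa$, the unique optimal solution has two flat blocks with $\kappa+1$ atoms each, $\rho<f^\star$, and no atom on $\Delta_2$ is globally extendable.

*The family.* Give $k\in\{0,\dots,2\kappa+1\}$ the weight $2^{-2\kappa}\binom{2\kappa+1}{k}$. Let $\mu_1$ place the weights of the even $k$ at $(x,s)=(k^2,k)$. Let $\mu_2$ place those of the odd $k$ at $(s,z)=(k,k^2)$. Finite differences of order $2\kappa+1$ annihilate $\mathbb R[s]_{2\kappa}$, so these probability measures have the same $s$-moments through degree $2\kappa$.

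On the parabola, polynomials of degree at most $h$ restrict onto $\mathbb R[s]_{2h}$. Since $2(\kappa-1)\ge\kappa$, both supports admit interpolation in degree $\kappa-1$.

Let $\mathcal M$ consist of all nearby pairs of $(\kappa+1)$-atomic probability measures with matching $s$-moments. Each measure has $3\kappa+2$ parameters. The $2\kappa$ matching equations have independent differentials, even if only $\mu_1$ varies. Indeed, a dependence would give a nonzero polynomial of degree at most $2\kappa$ with $\kappa+1$ double zeros. Hence $\dim\mathcal M=4\kappa+4$.

*Conditions (a) and (c).* Up to scale, only one nonzero signed measure on $2\kappa+2$ distinct nodes annihilates $\mathbb R[s]_{2\kappa}$. This gives (a). For (c), let $f^\circ$ be the sum of the squares of a basis of $I_{\Delta_1}$. It is coercive in $(x,s)$, and it has no zero when $s$ is a node of $\mu_2$.

*Condition (b).* Work first at the base pair, with $I=I_{\Delta_1}$, $u=x-s^2$ and $\omega=\prod_{k\text{ even}}(s-k)$. The space $I$ contains $u\,\mathbb R[x,s]_{\kappa-2}$, and its image modulo $u$ is $\omega\,\mathbb R[s]_{\kappa-1}$. The image of $I^2$ is therefore $\omega^2\mathbb R[s]_{2\kappa-2}$, of codimension $2\kappa+2$ in $\mathbb R[s]_{4\kappa}$.

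Moreover, $I^2\supseteq uJ$, where $J$ is the span of $\mathbb R[x,s]_{\kappa-2}\cdot I$. The space $J$ contains $u\,\mathbb R[x,s]_{2\kappa-4}$ and has image $\omega\,\mathbb R[s]_{3\kappa-5}$, of codimension $\kappa+1$ in $\mathbb R[s]_{4\kappa-4}$. Thus $I^2$ has codimension at most $3\kappa+3$ in $\mathbb R[x,s]_{2\kappa}$.

The values and first derivatives at the atoms are $3\kappa+3$ independent functionals annihilating $I^2$, so they span its annihilator. This persists nearby by semicontinuity of rank, and it holds on $\Delta_2$ for the same reasons. A functional annihilating $N(L)$ is therefore a first variation of atoms and weights that preserves total mass and satisfies the linearized matching equations. Hence $\operatorname{codim}N(L)\le4\kappa+4$, and Lemma 9 applies.

The second example shows that RIP cannot replace the condition on the cover in Theorem 6.

**Example 3 (A rank-one clique that is not forcing).** Let $\kappa=2$, and take the RIP cover

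$$\Delta_0=\{t,w\},\quad\Delta_1=\{t,x,s\},\quad\Delta_2=\{t,s,y\},\quad\Delta_3=\{t,y,z\}.$$

For a nonempty open set of quartic objectives, the unique optimal solution has rank one on $\Delta_0$, and its atom there is not globally extendable.

*The family.* Let $(t,w)$ equal a constant $(t_0,w_0)$. On the planes $(x,s)$, $(s,y)$ and $(y,z)$, take probability measures $\mu_1,\mu_2,\mu_3$, each with three noncollinear atoms. Require $\mu_1$ and $\mu_2$ to have six distinct $s$-nodes and equal $s$-moments through degree four. Require the same of $\mu_2$ and $\mu_3$ in $y$.

Such triples exist. Take $\mu_1,\mu_2$ from Example 2. The $y$-marginal of $\mu_2$ has five parameters, and its four moments have independent differentials. So another three-atom probability measure has the same moments. The two share no node, since no nonzero signed measure on five nodes annihilates all quartics. Lifting the second measure to a parabola gives $\mu_3$. As in Example 2, the family has dimension $2+3\cdot8-8=18$, and (a) holds.

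*Condition (c).* Put $\tau=t-t_0$ and choose any point $x^\circ$ with $\tau=1$. Let $f^\circ$ be the sum of $(g-g(x^\circ)\tau)^2$, where $g$ runs through bases of the planar quadratics vanishing on the three supports. Then $f^\circ(x^\circ)=0$. On $\tau=0$, it is coercive in $(x,s,y,z)$ and has no zero.

*Condition (b).* Let $\beta_1,\beta_2,\beta_3$ be barycentric coordinates of three noncollinear points. The quadratics vanishing at these points are spanned by the $\beta_k\beta_l$ with $k\ne l$. Their affine multiples span all cubics vanishing there, and their products span all quartics vanishing doubly there. Expanding in powers of $\tau$ shows that $I_{\Delta_k}^2$, for $k=1,2,3$, consists of all quartics vanishing doubly at the atoms. The same is immediate for the single atom on $\Delta_0$.

A functional annihilating $N(L)$ is thus, on each clique, a combination of values and first derivatives at the atoms. The terms without a $t$-derivative have $1+16$ degrees of freedom, from $w_0$ and the planar measures.

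The coefficients of the $t$-derivatives are signed measures $\nu_0,\dots,\nu_3$ on the atoms, all of the same mass. The measures $\nu_1,\nu_2$ have equal $s$-moments through degree three. On six nodes this leaves a two-dimensional space, namely $\nu_k=(a+bs)\mu_k$ for $k=1,2$. Similarly, $\nu_k=(a'+b'y)\mu_k$ for $k=2,3$. The atoms of $\mu_2$ are noncollinear, so $b=b'=0$ and $a=a'$. One degree of freedom remains. Hence $\operatorname{codim}N(L)\le18$, and Lemma 9 applies.

Both examples persist under (B). On a smaller open set of objectives, the atoms and a selected global minimizer stay bounded. Adding free quadratic inequalities close to large ball constraints then changes neither the optimal solution nor $f^\star$.

## 6 Consequences for trajectory problems

Consider states $s_0,\dots,s_N$ of equal dimension, controls $u_0,\dots,u_{N-1}$, and the tree cover $\Delta_k=\{s_{k-1},u_{k-1},s_k\}$. The dynamics are equalities, so (A) is no longer automatic. Some hypothesis must take its place, because equalities that pin an intermediate state split the problem in two. It is enough that the state can move.

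### 6.1 Generic dynamics without attainment

**Theorem 10.** *In a tree cover, let $S$ be the overlap of $\Gamma$ with a neighbor. Suppose that some $i\in S$ appears in no fixed constraint of $\Gamma$. For generic $\theta$ such that (B) holds and $\pi_S(K)$ has nonempty interior, every optimal $L$ with $S\subseteq D$ has $\Gamma\subseteq D$.*

*Proof.* Cutting the tree at $S$ gives two sides that share only $x_S$. Let $f^+$ collect the terms of $f$ supported in a clique on the side of $\Gamma$, and put $f^-=f-f^+$. Consider pairs $(L^-,L^+)$ that are feasible on the two sides separately.

The infimum of $L^-(f^-)+L^+(f^+)$ is a convex function of the prescribed mismatch between their nonconstant moments on $S$. It equals $\rho$ at zero. Since $\pi_S(K)$ has interior, pairs of probability measures on $K$ realize every small mismatch. The function therefore has a subgradient at zero. Equivalently, some $P_\theta\in\mathbb R[x_S]_{2\kappa}$ satisfies

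$$\rho(\theta)\le L^-(f^--P_\theta)+L^+(f^++P_\theta)\quad\text{for all such pairs}.\tag{12}$$

Suppose that, for some $j\in\Gamma$, the conclusion $j\in D$ fails on a set with nonempty interior. Take $U$ from Lemma 4, small enough that $P_\theta$ can be chosen continuously. Fix $\theta\in U$ and a counterexample $L$, and put $\zeta=x_j-m_j$ and $q=(x_i-m_i)\zeta$. Identity (9) holds again, so Lemma 4(ii) applies.

Let $T_\varepsilon(x)=x+\varepsilon\zeta(x)\mathbf e_i$. Since $j\ne i$, its inverse is $T_{-\varepsilon}$. Replace every $c\in C_\Gamma$ by $c\circ T_{-\varepsilon}$. Fixed constraints are unchanged, so this defines a curve $\theta_\varepsilon$ in $\Theta$. Let $Y$ be its velocity at zero.

Define $L^+(P)=L(P\circ T_\varepsilon)$ on the side of $\Gamma$, and $L^-=L$ on the other side. No other clique on the side of $\Gamma$ contains $i$, so the pair is feasible for $\theta_\varepsilon$ on the two sides separately. By (4), $L(\zeta\partial_iP)=0$ for all $P\in\mathbb R[x_S]_{2\kappa}$. The mismatch is therefore $O(\varepsilon^2)$, and (12) at $\theta_\varepsilon$ gives

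$$\rho(\theta_\varepsilon)\le\rho(\theta)+\varepsilon L(\zeta\partial_if^+)+O(\varepsilon^2).$$

Using both signs of $\varepsilon$, we find $\nabla\rho(\theta)\cdot Y=L(\zeta\partial_if^+)$.

The same argument applies at $\theta+tq$, with the same $L$ and $Y$, and with $f^++tq$ in place of $f^+$. The two gradients agree. Subtracting gives $0=L(\zeta\partial_iq)=\operatorname{Var}_L(x_j)$, a contradiction. ∎

On the chain, let the constraints involving $s_1,\dots,s_{N-1}$ be free. Initial conditions, terminal conditions and constraints on the controls alone may be fixed. Assume (B), and assume that each intermediate state ranges over a set with interior on feasible trajectories. Theorem 10 and (8) then show that, generically, one intermediate state with zero covariance implies rank-one exactness. If the interior condition holds only on an interval of time steps, rank one spreads across that interval.

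### 6.2 Fixed dynamics with additive controls

**Corollary 11.** *Fix the dynamics $s_k=\Phi_k(s_{k-1})+G_ku_{k-1}$, with polynomial maps $\Phi_k$ and nonzero matrices $G_k$. Fix any constraints on $s_0$ alone or on $s_N$ alone, and let the other constraints be free. For generic $\theta$ satisfying (A) and (B), an optimal solution with zero covariance on one intermediate state implies rank-one exactness.*

*Proof.* We apply Proposition 5 with $\mathcal A=\{\Delta_k\}$. Suppose that $s_k\subseteq D$ with $k<N$. Take $v=(0,v_u,G_kv_u)$ with $G_kv_u\ne0$.

Suppose instead that $s_{k-1}\subseteq D$ with $k>1$. Let $J$ be the Jacobian of $\Phi_k$ at the mean of $s_{k-1}$. Take $v=(v_s,v_u,0)$ with $v_s\ne0$ and $Jv_s+G_kv_u=0$. Such a vector exists: choose $v_s\in\ker J$ if $J$ is singular, and $v_s=-J^{-1}G_kv_u$ otherwise.

In both cases (a) and (b) hold, so $\Delta_k\subseteq D$. Proceed along the chain and use (4) and (8). ∎

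### 6.3 Progressive extraction

Sun's procedure screens for a rank-one boundary block, solves an auxiliary semidefinite program over the optimal face, and then fixes variables. In the setting of Theorem 6(i), and in exact arithmetic, the first screening succeeds only if the whole solution already has rank one. The auxiliary program is then redundant.

On a generic inexact instance, any block accepted at a numerical tolerance has positive variances. For random data with a density, the probability that an inexact instance satisfying (A) and (B) has an optimal variance below $\varepsilon$ therefore tends to zero with $\varepsilon$. We do not prove a rate that is uniform in the horizon. The exact unicycle model of Sun (2026) has fixed constraints that are not covered by the results of this section.

## 7 Conclusion

For generic data on simple covers, and under hypotheses (A) and (B), rank one holds on all cliques or on none. One clique can therefore certify value exactness and global extendability together. On tree covers the certificate extends to several atoms, with the sharp threshold $\kappa$ for unconstrained objectives of degree $2\kappa\ge4$. It remains open to classify all covers on which one rank-one clique suffices, and to decide whether the degree conditions of Theorem 8 can be weakened.

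## Appendix A Related work

**Extraction from sparse relaxations.** The criteria of Lasserre (2006), Nie et al. (2026), and Fantuzzi and Fuentes (2025) hold for all data and use all cliques. Ours hold for generic data and use one clique. The closest work is Sun (2026), which posed the single-clique question and introduced global extendability. Its extraction condition comes from Kang and Yang (2026). Our theorems are consistent with Sun's counterexamples, which concern particular instances.

**Generic properties.** Nie (2014) proves that the dense hierarchy is generically exact at some order, under the Archimedean condition. We instead describe the solutions at every order, including the inexact ones. Generic smoothness is a standard tool in semialgebraic optimization; see Drusvyatskiy et al. (2016). The fact that a gradient map of constant rank has affine fibers is classical (Hartman and Nirenberg, 1959). Here it produces two certificates for the same moment solution, which Lemma 3 then compares.

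**Propagation along graphs.** For first-order relaxations of quadratic programs, Azuma et al. (2020) derive exactness on forests from a condition on every edge, and Kojima et al. (2026) derive it from exactness of clique subproblems. Our forcing rule is analogous to zero forcing (AIM Minimum Rank–Special Graphs Work Group, 2008). For true measures, the principle that a nondegenerate coupling prevents optimal mass from splitting underlies Mather's graph theorem (1991) and the twist condition in optimal transport (Gangbo and McCann, 1996). Theorems 6 and 8 establish a principle of this kind for truncated pseudo-moments, which need not have a representing measure and whose marginals are matched only to a finite degree.
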